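# The sharp constant for continuous approximation of absolutely convergent orthogonal expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_H$ be the set of elements of a real Hilbert space whose coefficients in an orthonormal basis have absolute sum at most 1. Mhaskar and Micchelli proved that every method of approximating $S_H$ with $N$ continuously selected parameters has worst-case error at least $1/\sqrt{N+1}$. We ask whether this bound is attained, even asymptotically. It is not: the least error lies between $\sqrt{3/(2N+4)}$ and $\sqrt{3/(2N-5)}$. We also determine the sharp constant for $p$-summable coefficients, $0<p\le1$. Its formula changes at $p=0.5866\ldots$

## 1. Introduction

A neural network approximates a function in two steps. First, finitely many weights, thresholds, and coefficients are selected. The network then turns these numbers into a function. Dimension-independent bounds, such as those of Barron [1] and of Mhaskar and Micchelli [2], put no restriction on the first step. It is natural to require that the parameters depend continuously on the target, and to ask what accuracy is then possible with any device for the second step.

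DeVore, Howard, and Micchelli [3] introduced a width for this purpose. For a bounded subset $K$ of a Hilbert space $\mathcal H$, the *continuous $N$-width* is

$$d_N^C(K):=\inf_{g,M}\ \sup_{f\in K}\|f-M(g(f))\|, \tag{1.1}$$

where $g:\mathcal H\to\mathbf R^N$ is continuous and, as in [2], $M:\mathbf R^N\to\mathcal H$ is arbitrary.

The analysis in [2] rests on two estimates for $S_H$. Every element can be approximated within $1/\sqrt{N+1}$ by $N$ terms of its expansion, and

$$d_N^C(S_H)\ge\frac1{\sqrt{N+1}}. \tag{1.2}$$

The two numbers coincide, but they do not determine the width. An $N$-term expansion is described by its coefficients together with their positions, and the positions cannot vary continuously. Our question is how much it costs to record them.

The order of the width is known. The Bernstein width of $S_H$, from which (1.2) is derived, is $1/\sqrt{N+1}$. By a result of Stesin [4], so is the Aleksandrov width of the octahedron, in which $\mathbf R^N$ is replaced by an arbitrary $N$-dimensional complex. Upper bounds for (1.1) are usually obtained by embedding such a complex in a space of about twice its dimension [5, 6]. Here one can shrink the coefficients until at most $N/2$ survive, and then use the fact that $2k$ linear functionals determine a vector with $k$ nonzero entries (see [7]). This gives

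$$d_N^C(S_H)\le\frac1{\sqrt{\lfloor N/2\rfloor+1}}. \tag{1.3}$$

Siegel [8] has shown that Bernstein widths fail to give even the correct order for certain Sobolev and Besov classes. We know of no result that narrows the factor $\sqrt2$ between (1.2) and (1.3).

In this paper, we show that neither bound is asymptotically sharp. The correct factor is $\sqrt{3/2}$. Every continuous selection assigns the same parameters to three elements that no single approximant serves well. Conversely, about $3k/2$ parameters determine a $k$-term expansion up to two candidates, and these can be made close enough to share an approximant.

Section 2 contains the statements and two examples. The proofs, with the sources of the topological ideas that they use, are in Section 3.

## 2. Main results

Let $\mathcal H$ be a real Hilbert space with a complete orthonormal family $H=\{h_j\}_{j=1}^\infty$. For $0<p\le1$, we write

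$$S_{H,p}:=\Big\{f\in\mathcal H:\ \sum_{j}|\langle f,h_j\rangle|^p\le1\Big\},\qquad S_H:=S_{H,1}, \tag{2.1}$$

and

$$c_p:=\max\big\{(3/2)^{1/p-1/2},\ 2^{1/p-1}\big\}. \tag{2.2}$$

**Theorem 2.1** *For $0<p\le1$ and $N\ge3$,*

$$c_p\,(N+2)^{1/2-1/p}\ \le\ d_N^C(S_{H,p})\ \le\ c_p\,(N-5/2)^{1/2-1/p}. \tag{2.3}$$

*Both bounds remain true if $M$ in (1.1) is required to be continuous.*

The case $p=1$ answers our question.

**Corollary 2.2** *For $N\ge3$,*

$$\sqrt{\frac3{2N+4}}\ \le\ d_N^C(S_H)\ \le\ \sqrt{\frac3{2N-5}}. \tag{2.4}$$

The first term in (2.2) comes from triples of elements with equal parameters, and the second from pairs. The first is the larger precisely when

$$p>\frac{2\log(4/3)}{\log(8/3)}=0.5866\ldots$$

The upper bound also applies to the periodic class in [2]. Let $K_s$ consist of the real functions of $s$ variables, $2\pi$-periodic in each, with $\sum_{\mathbf k\in\mathbf Z^s}|\hat f(\mathbf k)|\le1$. The error is measured in the normalized mean square norm.

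**Theorem 2.3** *For $s\ge1$ and $N\ge4$,*

$$d_N^C(K_s)\le\sqrt{\frac3{2N-6}}. \tag{2.5}$$

The argument behind (1.3) gives the asymptotic constant $\sqrt2$ for this class, and the lower bound in [2] gives 1. We do not determine the sharp constant for $K_s$, since its coefficients are complex and our lower bound uses the ordering of the real line.

**Example 1: Cosine series**

Let $K_s^0$ be the set of even functions in $K_s$ with mean zero. It equals $2^{-1/2}S_H$ for the orthonormal family $\sqrt2\cos(\mathbf k\cdot\mathbf x)$, with one $\mathbf k$ from each pair $\pm\mathbf k\ne\mathbf 0$. Hence, in every dimension,

$$\sqrt{\frac3{4N+8}}\le d_N^C(K_s^0)\le\sqrt{\frac3{4N-10}}.$$

With $N=(s+2)n$, the lower bound applies to networks of $n$ neurons with continuously selected parameters and any activation function.

**Example 2: The octahedron**

Let $B^m$ be the unit ball of $\ell^1$ in Euclidean $\mathbf R^m$. The fibers in $B^{N+1}$ of a linear map with kernel spanned by $(1,\dots,1)$ are segments of length at most $2/\sqrt{N+1}$. Thus the Bernstein bound is attained, and $d_N^C(B^{N+1})=1/\sqrt{N+1}$.

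Our lower bound uses only $N+2$ coordinates, so $d_N^C(B^m)$ satisfies (2.4) for every $m\ge N+2$. Asymptotically, one additional coordinate causes the entire increase by $\sqrt{3/2}$.

## 3. Proofs

We identify $\mathcal H$ with $\ell^2$. For a bounded set $\Omega$, let $\operatorname{rad}\Omega:=\inf_c\sup_{x\in\Omega}\|x-c\|$. For a random vector $\xi$, let

$$\operatorname{Var}\xi:=\min_c\mathbf E\|\xi-c\|^2=\sum_j\operatorname{Var}\xi_j.$$

We use the standard identity

$$(\operatorname{rad}\Omega)^2=\sup\operatorname{Var}\xi, \tag{3.1}$$

where $\xi$ ranges over the random vectors taking finitely many values, all in $\Omega$. For finite $\Omega$, it holds because the center of the smallest enclosing ball is a convex combination of the farthest points. The general case follows from the weak compactness of closed balls.

The lower bound uses the following case of Dold's theorem [9]: *if a nontrivial finite group acts freely on two spheres, there is no continuous equivariant map from the sphere of higher dimension to the sphere of lower dimension.* We apply it as in the proofs of the van Kampen–Flores and topological Tverberg theorems (see [10]). Imposing a constraint by appending one more function is a device from [11].

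**Proof of the lower bound in Theorem 2.1** Let $g$ be continuous, $n:=N+2$, and $r\in\{2,3\}$. Let $W$ be the space of vectors in $\mathbf R^r$ with sum zero. Cyclic permutation of coordinates gives a free action of $\mathbf Z/r$ on $W\setminus\{0\}$.

Regard a point of the unit sphere of $W^n$ as an $r\times n$ matrix. From every entry, subtract the second largest entry of its column, counting multiplicities. The resulting matrix is nonzero, and we multiply it by a positive number so that its entries satisfy $\sum_{i,j}|x_{ij}|^p=r$. Its rows $x_1,\dots,x_r\in\mathbf R^n\subset\ell^2$ depend continuously and equivariantly on the original point.

Subtracting their mean from the $r$ vectors

$$\Big(g(x_i),\ \sum_j|x_{ij}|^p\Big)\in\mathbf R^{N+1},\qquad i=1,\dots,r,$$

gives an equivariant map from the sphere of $W^{N+2}$ into $W^{N+1}$. By Dold's theorem, this map has a zero. At that zero, all the $x_i$ belong to $S_{H,p}$ and have the same image under $g$. Let $\xi$ equal each $x_i$ with probability $1/r$. For any $M$, the squared error is at least $\operatorname{Var}\xi$.

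Put $\mu_j:=\sum_i|x_{ij}|^p$, so that $\sum_j\mu_j=r$. If $r=2$, one entry in each column vanishes, and $\operatorname{Var}\xi_j=\mu_j^{2/p}/4$. By convexity,

$$\operatorname{Var}\xi\ge\frac n4\Big(\frac2n\Big)^{2/p}=2^{2/p-2}\,n^{1-2/p}.$$

If $r=3$, the entries of column $j$ are $\alpha,0,-\beta$ in some order, with $\alpha,\beta\ge0$. Since $\mu_j\le2((\alpha+\beta)/2)^p$,

$$\operatorname{Var}\xi_j=\frac{\alpha^2+\beta^2+(\alpha+\beta)^2}9\ge\frac{(\alpha+\beta)^2}6\ge\frac23\Big(\frac{\mu_j}2\Big)^{2/p}.$$

Convexity now gives $\operatorname{Var}\xi\ge(3/2)^{2/p-1}n^{1-2/p}$. ■

For the upper bounds, we treat real and complex sequences together. Let $d\in\{1,2\}$ be the real dimension of the scalar field. Fix an integer $L\ge1$ and set

$$U:=\Big\{x\in\ell^2:\sum_j|x_j|^p\le L\Big\},\qquad b:=\max\big\{\sqrt{8/3},\ (4/3)^{1/p}\big\},\qquad \rho^2:=\tfrac38b^2L. \tag{3.2}$$

For $t\ge0$, let $T_t$ replace the modulus $|x_j|$ of each coordinate by $(|x_j|-t)_+$, keeping its sign or argument. We write

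$$Y:=T_1(U)=\Big\{y:\sum_{y_j\ne0}(1+|y_j|)^p\le L\Big\},\qquad U_y:=\{x\in U:T_1x=y\}.$$

The set $Y$ is closed and bounded, and its elements have at most $L-1$ nonzero coordinates.

Define $h(y)$ by $h_j(y):=y_j+y_j/|y_j|$ on the support of $y$, and by zero elsewhere. Every $x\in U_y$ agrees with $h(y)$ on that support and satisfies $|x_j|\le1$ off it. Moreover,

$$\|x-y\|^2=\sum_j\min(|x_j|,1)^2\le L\le\rho^2,\qquad x\in U_y. \tag{3.3}$$

The first lemma identifies pairs that may safely receive the same parameters.

**Lemma 3.1** *Let $y,y'\in Y$, and suppose that $\max_j|y_j-y_j'|$ is attained for at least $3L/2$ indices. Then $\operatorname{rad}(U_y\cup U_{y'})\le\rho$.*

**Proof** By (3.3), we may assume that $y\ne y'$. Put

$$a_j:=1+|y_j-y_j'|,\qquad a:=\max_ja_j,\qquad R:=\max\Big\{\frac{4a+5}8,\ \frac{a^{2-p}}4\Big\}.$$

A finitely valued random vector $\xi$ in $U_y\cup U_{y'}$ is a mixture of random vectors $\eta\in U_y$ and $\eta'\in U_{y'}$, with weights $\theta$ and $1-\theta$. Let $m_j:=\mathbf E|\eta_j|^p+\mathbf E|\eta_j'|^p$. Then $\sum_jm_j\le2L$.

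If $y_j=y_j'=0$, we have $\operatorname{Var}\xi_j\le m_j\le Rm_j$. For every other index, we claim that

$$m_j\ge a_j^p,\qquad \operatorname{Var}\xi_j\le\tfrac14a_j^2+R\,(m_j-a_j^p). \tag{3.4}$$

Suppose first that $y_j\ne0=y_j'$. Then $\eta_j=h_j(y)$ has modulus $a_j$, while $|\eta_j'|\le1$ and $m_j-a_j^p=\mathbf E|\eta_j'|^p$. Therefore

$$\operatorname{Var}\xi_j\le\mathbf E|\xi_j-\theta h_j(y)|^2\le\theta(1-\theta)a_j^2+(1-\theta)(1+2\theta a)\,\mathbf E|\eta_j'|^p.$$

This proves (3.4), since $(1-\theta)(1+2\theta a)\le9/8+(a-1)/2\le R$. The case $y_j=0\ne y_j'$ is symmetric.

If both coordinates are nonzero, then $|h_j(y)-h_j(y')|\le a_j+1$. Hence $\operatorname{Var}\xi_j\le(a_j+1)^2/4\le a_j^2/4+R$. By concavity,

$$m_j\ge1+(1+|y_j|+|y_j'|)^p\ge1+a_j^p,$$

and (3.4) follows again.

We have $Ra_j^p\ge a_j^2/4$ for all $j$, and $a_j=a>1$ for at least $3L/2$ indices. Summing over $j$, we obtain $a^p\le4/3$ and

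$$L^{-1}\operatorname{Var}\xi\le\tfrac38a^2+R\big(2-\tfrac32a^p\big). \tag{3.5}$$

By (3.1), it suffices to bound the right-hand side by $3b^2/8$.

If $R=a^{2-p}/4$, the right-hand side equals $a^{2-p}/2\le\frac38(4/3)^{2/p}$, as required.

Otherwise, $R=(4a+5)/8$. The convex function $2-\frac32t^p$ equals $1/2$ at $t=1$ and is nonpositive at $t=b$. Since $1\le a\le b$,

$$2-\tfrac32a^p\le\frac{b-a}{2(b-1)}.$$

The desired bound thus follows from $4a+5\le6(b-1)(a+b)$. This inequality is linear in $a$, so we check the endpoints. At $a=1$, it reads $9\le6(b^2-1)$. At $a=b$, it reads $12b^2-16b-5\ge0$. Both hold for $b\ge\sqrt{8/3}$. ■

**Lemma 3.2** *If $y^\nu\to y$ in $Y$ and $x^\nu\in U_{y^\nu}$, then $\operatorname{dist}(x^\nu,U_y)\to0$. In particular, $\operatorname{rad}(U_y\cup U_{y'})$ is upper semicontinuous on $Y\times Y$.*

**Proof** On the finite support of $y$, we have $x_j^\nu\to h_j(y)$. Let $t^\nu$ be the restriction of $x^\nu-y^\nu$ to the complement of this support. Then $|t_j^\nu|\le1$ and $\|x^\nu-h(y)-t^\nu\|\to0$. Also,

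$$\sum_j|t_j^\nu|^p\le\kappa+o(1),\qquad \kappa:=L-\sum_j|h_j(y)|^p\ge0.$$

If $\kappa>0$, there are numbers $\lambda_\nu\le1$ tending to 1 with $h(y)+\lambda_\nu t^\nu\in U_y$. If $\kappa=0$, then $\|t^\nu\|\to0$, and we use $h(y)\in U_y$. ■

To obtain local compactness, we devote one parameter to a bound on the positions of the nonzero coordinates. Let

$$X:=\{(y,\sigma)\in Y\times[0,\infty):\ y_j=0\text{ for }j>\sigma\},$$
$$P:=\{(y,y',\sigma):\ (y,\sigma),(y',\sigma)\in X\}.$$

In both spaces, the sets $\{\sigma\le\sigma_0\}$ are compact. For a map $\psi$ on $X$, we write

$$\Delta\psi(y,y',\sigma):=\psi(y,\sigma)-\psi(y',\sigma).$$

**Lemma 3.3** *Suppose that $2l>3d(L-1)+1$. Let $\Psi:P\to\mathbf R^l$ be locally Lipschitz, and let $\epsilon(\sigma)$ be positive and continuous. There is a locally Lipschitz $\psi:X\to\mathbf R^l$ with $|\psi|\le\epsilon(\sigma)$ such that $\Psi+\Delta\psi$ never vanishes at both $(y,y',\sigma)$ and $(y,y'',\sigma)$ for distinct $y,y',y''$.*

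**Proof** Enumerate as $q_1,q_2,\dots$ the monomials of degrees 1 and 2 in the real coordinates of $y$. They are uniformly bounded on $Y$. Set

$$\psi(y,\sigma):=\epsilon_0(\sigma)\sum_\nu2^{-\nu}q_\nu(y)\,v_\nu,$$

where $\epsilon_0$ is positive, locally Lipschitz, and sufficiently small. The $v_\nu$ are independent and uniform in the unit ball of $\mathbf R^l$.

Fix an integer $\sigma_0$. For $\sigma\le\sigma_0$, only finitely many $v_\nu$ occur, and we collect them in a vector $v\in\mathbf R^Q$. For a fixed quadruple $(y,y',y'',\sigma)$ with distinct $y,y',y''$, simultaneous vanishing is a system of $2l$ affine equations for $v$. This system has full rank, because quadratic polynomials interpolate arbitrary data at three points. Locally, it expresses $2l$ coordinates of $v$ as Lipschitz functions of the remaining coordinates and the quadruple.

The quadruples lie in finitely many linear spaces of dimension at most $3d(L-1)+1<2l$. The unsuitable vectors $v$ are therefore covered by countably many Lipschitz images of subsets of $\mathbf R^{Q-1}$, and they form a null set. Taking all integers $\sigma_0$, we find that almost every choice is suitable. ■

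The next lemma belongs to the embedding theory of Haefliger [12] and Weber [13]; for compact polyhedra, compare the disjunction theorem in [14]. We prove the form that we need by the Gromov–Eliashberg method of removal of singularities [15, 16].

**Lemma 3.4** *Suppose that $2(m-1)>3d(L-1)+1$. Let $E\subset P$ be closed and invariant under the interchange of $y$ and $y'$. Suppose that some locally Lipschitz map $\Phi:P\to\mathbf R^m$ changes sign under this interchange and has no zero on $E$. Then there is a continuous $F:X\to\mathbf R^m$ such that*

*(a) $\Delta F$ has no zero on $E$;*

*(b) for each $\sigma$, the map $F(\cdot,\sigma)$ takes no value more than twice.*

**Proof** By compactness of the sets $\{\sigma\le\sigma_0\}$, a continuous map without zeros on $E$ is bounded below there, in norm, by a positive continuous function of $\sigma$. It therefore remains without zeros under all perturbations bounded by a suitable $\epsilon(\sigma)$. Every perturbation below is taken this small. Also, $y\ne y'$ on $E$, since $\Phi(y,y,\sigma)=0$.

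We replace the components of $\Phi$ by differences, one at a time, preserving its stated properties. Suppose that the first $i-1$ components are already of the form $\Delta F_1,\dots,\Delta F_{i-1}$. Apply Lemma 3.3 to the $m-1$ components other than $\Phi_i$. Components that were differences remain differences. Let $Z$ be the common zero set in $E$ of these $m-1$ perturbed components. It is closed and invariant under the interchange, and $\Phi_i$ has no zero on it.

The projection $(y,y',\sigma)\mapsto(y,\sigma)$ is injective on $Z$ by Lemma 3.3. It is also proper, so it is a homeomorphism of $Z$ onto a closed subset of $X$. On this subset, define

$$F_i(y,\sigma):=\Phi_i(y,y',\sigma),\qquad (y,y',\sigma)\in Z,$$

and extend $F_i$ to $X$ by Tietze's theorem. On $Z$, we have $\Delta F_i=2\Phi_i\ne0$. Hence replacing $\Phi_i$ by $\Delta F_i$ creates no zero on $E$. A further small perturbation, using a locally Lipschitz partition of unity, makes $F_i$ locally Lipschitz.

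After $m$ steps, $\Phi=\Delta F$, and (a) holds. One more application of Lemma 3.3, to all $m$ components, gives (b). ■

**Theorem 3.5** *If*

$$2(m-1)>3d(L-1)+1\qquad\text{and}\qquad\lfloor m/d\rfloor+1\ge3L/2, \tag{3.6}$$

*then $d_{m+1}^C(U)\le\rho$, even if $M$ is required to be continuous.*

**Proof** Fix $\epsilon>0$. By Lemma 3.2, the set

$$E:=\{(y,y',\sigma)\in P:\ \operatorname{rad}(U_y\cup U_{y'})\ge\rho+\epsilon\}$$

is closed. Let $n:=\lfloor m/d\rfloor$. For $z=y-y'$, let $t(z)$ be the $(n+1)$st largest of the numbers $|z_j|$, and put $w:=T_{t(z)}z$. Define

$$\Phi(y,y',\sigma):=\Big(\sum_jj^{\,k}w_j\Big)_{k=0}^{n-1}\in\mathbf R^{dn}\subset\mathbf R^m.$$

This map is locally Lipschitz on $P$ and changes sign when $y$ and $y'$ are interchanged.

The vector $w$ has at most $n$ nonzero entries. Since Vandermonde matrices are nonsingular, $\Phi=0$ implies $w=0$. In that case, $\max_j|z_j|$ is attained at least $n+1\ge3L/2$ times, and Lemma 3.1 shows that the point is not in $E$. Thus Lemma 3.4 applies. With the map $F$ that it provides, set

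$$G(y,\sigma):=(F(y,\sigma),\sigma)\in\mathbf R^{m+1}.$$

For $x\in U$, define

$$\sigma(x):=\sum_jj\,(2|x_j|-1)_+,\qquad g(x):=G(T_1x,\sigma(x)).$$

The sum is locally finite on $\ell^2$, and $|x_j|>1$ implies $\sigma(x)>j$. Hence $(T_1x,\sigma(x))\in X$, and $g$ is continuous. Since $U$ is closed, $g$ extends continuously to $\ell^2$.

It remains to construct $M$. Let $u\in\mathbf R^{m+1}$. The fiber $G^{-1}(u)$ has at most two points, and they do not form a pair in $E$. By this and (3.3), the corresponding sets $U_y$ lie in one ball of radius $\rho+\epsilon$, with some center $c_u$. If the fiber is empty, take $c_u=0$.

The map $G$ is proper. Lemma 3.2 therefore gives an open neighborhood $V_u$ of $u$ such that

$$x\in U,\quad g(x)\in V_u\quad\Longrightarrow\quad\|x-c_u\|\le\rho+2\epsilon.$$

Take a locally finite partition of unity $\{\lambda_u\}$ subordinate to $\{V_u\}$, and let $M:=\sum_u\lambda_uc_u$. Then $M$ is continuous, and convexity gives $\|x-M(g(x))\|\le\rho+2\epsilon$ on $U$. ■

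**Proof of the upper bound in Theorem 2.1** Take $d=1$, $m=N-1$, and $L=\lfloor2N/3\rfloor-1$. Then $2N-5\le3L\le2N-3$, so (3.6) holds. Since $S_{H,p}=L^{-1/p}U$ and $c_p^2=\frac38b^2(3/2)^{2/p-1}$, Theorem 3.5 gives

$$d_N^C(S_{H,p})^2\le\tfrac38b^2L^{1-2/p}\le c_p^2\,(N-5/2)^{1-2/p}.\qquad ■$$

**Proof of Theorem 2.3** Use one parameter for $\hat f(\mathbf 0)$. Choose one $\mathbf k$ from each pair $\pm\mathbf k\ne\mathbf 0$, and let $x$ be the complex sequence of the numbers $2\hat f(\mathbf k)$. Then $\sum_j|x_j|\le1$ and $\|f-\hat f(\mathbf 0)\|^2=\|x\|^2/2$.

Take $d=2$, $p=1$, $m=N-2$, and $L=\lfloor(N-1)/3\rfloor$. Since $m\ge3L-1$, condition (3.6) holds. Here $\rho^2=L$, and so

$$d_N^C(K_s)^2\le\frac1{2L}\le\frac3{2N-6}.\qquad ■$$

## 4. Conclusions

We have determined the continuous $N$-width of the real classes $S_{H,p}$, $0<p\le1$, up to a bounded shift in $N$. For $S_H$, the least number of continuously selected parameters that gives accuracy $\epsilon$ is $3/(2\epsilon^2)+\mathcal O(1)$. The earlier bounds placed it between about $1/\epsilon^2$ and $2/\epsilon^2$.

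The optimal method uses general continuous maps. We do not claim that it is realized by a network with a prescribed activation function. For the class $K_s$ with complex Fourier coefficients, the asymptotic constant lies between 1 and $\sqrt{3/2}$, and its value remains open.

## References

1. A. R. Barron, "Universal Approximation Bounds for Superpositions of a Sigmoidal Function," *IEEE Trans. Info. Theory* **39,** 930–945 (1993).
2. H. N. Mhaskar and C. A. Micchelli, "Dimension-Independent Bounds on the Degree of Approximation by Neural Networks," *IBM J. Res. Develop.* **38,** 277–284 (1994).
3. R. DeVore, R. Howard, and C. A. Micchelli, "Optimal Nonlinear Approximation," *Manuscripta Math.* **63,** 469–478 (1989).
4. M. I. Stesin, "Aleksandrov Diameters of Finite-Dimensional Sets and Classes of Smooth Functions," *Dokl. Akad. Nauk SSSR* **220,** 1278–1281 (1975).
5. R. DeVore, G. Kyriazis, D. Leviatan, and V. M. Tikhomirov, "Wavelet Compression and Nonlinear $n$-Widths," *Adv. Comput. Math.* **1,** 197–214 (1993).
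6. Dinh Dung and Vu Quoc Thanh, "On Nonlinear $n$-Widths," *Proc. Amer. Math. Soc.* **124,** 2757–2765 (1996).
7. A. Cohen, W. Dahmen, and R. DeVore, "Compressed Sensing and Best $k$-Term Approximation," *J. Amer. Math. Soc.* **22,** 211–231 (2009).
8. J. W. Siegel, "Sharp Lower Bounds on the Manifold Widths of Sobolev and Besov Spaces," *J. Complexity* **85** (2024).
9. A. Dold, "Simple Proofs of Some Borsuk–Ulam Results," *Contemp. Math.* **19,** 65–69 (1983).
10. J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, Berlin, 2003.
11. P. V. M. Blagojević, F. Frick, and G. M. Ziegler, "Tverberg Plus Constraints," *Bull. London Math. Soc.* **46,** 953–967 (2014).
12. A. Haefliger, "Plongements différentiables dans le domaine stable," *Comment. Math. Helv.* **37,** 155–176 (1962/63).
13. C. Weber, "Plongements de polyèdres dans le domaine métastable," *Comment. Math. Helv.* **42,** 1–27 (1967).
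14. A. Skopenkov, "On the Haefliger–Hirsch–Wu Invariants for Embeddings and Immersions," *Comment. Math. Helv.* **77,** 78–124 (2002).
15. A. Szűcs, "The Gromov–Eliashberg Proof of Haefliger's Theorem," *Studia Sci. Math. Hungar.* **17,** 303–318 (1982).
16. M. Gromov, *Partial Differential Relations*, Springer, Berlin, 1986.
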